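# On the Unavoidable Saddles of Overparameterized Policy Optimization for Unstable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Writing a feedback gain as a linear feedforward neural network (LFFNN) can accelerate policy optimization for the linear quadratic regulator (LQR), but it introduces saddle points. For a scalar plant there is one saddle, and it disappears when the plant is unstable. We ask what instability does to the saddles of a general plant. We show that the unstable modes define an arrangement of subspaces of the input space, and that this arrangement forces saddles on every nondegenerate proper cost. If the unstable eigenvalues are real and simple, at least $|\chi(-2)|/3-1$ distinct gains are saddles, where $\chi$ is the characteristic polynomial of the arrangement. We then prove that the bound is exact: for every such arrangement, some LQR problem attains it. We also obtain the exact bound for generic plants with complex modes. With $m$ inputs, the number of forced saddles is $3^{m-1}-1$ for a fully actuated plant with distinct positive eigenvalues, and $(m+2)!/6-1$ for a plant with $m(m+1)/2$ states. Finally, we determine which of these saddles are compatible with a given imbalance of the network.

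## I. Introduction

Gradient methods are now a standard way to design controllers, and the LQR is the usual benchmark for their analysis. In continuous time, the LQR cost is proper on the set of stabilizing gains and has a single critical point [5]. It satisfies a saturated Polyak–Łojasiewicz inequality [4], but not a global one (*g*PŁI).

Wafi, de Oliveira and Sontag [1] showed that this limitation depends on the formulation. For the plant $\dot x=ax+u$, factoring the gain through a hidden layer gives a *g*PŁI on explicit invariant sets. The price is a saddle at the origin, which those sets must exclude. The origin is a stabilizing controller only when $a<0$, so in this model an unstable plant does not pay the price. It is natural to ask whether instability helps in the same way for larger plants, and how many saddles remain when the cost is designed as favorably as possible.

Existing results describe the type of the saddles rather than their number. With one hidden layer they are strict, and almost every solution of the gradient flow avoids them [2], [3]. For losses that already satisfy a *g*PŁI, suitable conditions on the conserved quantities of the flow give exponential convergence [6], [7].

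Exact counts are known when stability imposes no constraint on the range of the matrix. The generic quadratic loss on $m\times n$ matrices, $m\le n$, has $\binom mr$ critical matrices of rank $r$ [8], [9], while other convex losses can have more [9]. The closest result in control is due to Belabbas [10]. He studied the Riccati cost as a function of a sensor or actuator subspace, and found the same binomial count for stable plants with weak sensors or actuators. Chen and Belabbas [11] solved a worst-case actuator design problem for positive definite drift matrices. Feng and Lavaei [12] showed that sparsity constraints can split the stabilizing set into exponentially many components. To our knowledge, the number of saddles that an unstable plant forces on a factored gain has not been studied.

We set up the problem in Section II, where a two-state example shows how unstable modes create saddles. In Section III we state a lower bound that depends only on the input directions to which each unstable mode is insensitive. We then show that LQR costs attain it, simultaneously in every rank. The topological part uses methods from the theory of arrangements [13], [14], and the resulting formula extends Zaslavsky's count of chambers [15], which appears here in rank one. Section IV evaluates the bound on examples, including the plants simulated in [1], and Section V lists open questions. All proofs are in the Appendix.

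## II. Theoretical Framework

### A. Preliminaries

Consider a stabilizable plant $\dot x=Ax+Bu$, where $B\in\mathbb R^{n\times m}$ has rank $m$, and let
$$\mathcal S:=\{K\in\mathbb R^{m\times n}\mid A-BK\text{ is Hurwitz}\}.$$
A *cost* is a smooth function $J:\mathcal S\to\mathbb R$ with compact sublevel sets. The main example is the LQR cost $J(K)=\operatorname{tr}(P_K\Sigma)$ with $Q,R,\Sigma\succ0$. Its gradient is $\nabla J(K)=2(RK-B^\top P_K)Y_K$, where [5]
$$
\begin{aligned}
(A-BK)^\top P_K+P_K(A-BK)+Q+K^\top RK&=0,\\
(A-BK)Y_K+Y_K(A-BK)^\top+\Sigma&=0 .
\end{aligned}
$$

Let $K_1\in\mathbb R^{\kappa\times n}$ and $K_2\in\mathbb R^{m\times\kappa}$, with $\kappa\ge m$. The overparameterized loss $\mathcal L(K_1,K_2):=J(K_2K_1)$ has the gradient flow
$$\dot K_1=-K_2^\top\nabla J(K_2K_1),\qquad \dot K_2=-\nabla J(K_2K_1)K_1^\top, \tag{1}$$
which conserves the imbalance $\mathcal C:=K_1K_1^\top-K_2^\top K_2$ [2]. Many equilibria of (1) represent the same controller, so we count their products.

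**Definition 1 (Critical and saddle gains).** A *critical gain* is the product $K_2K_1$ at an equilibrium of (1). It is a *saddle gain* if $\nabla J$ does not vanish there.

The following facts are essentially known [2], [9].

**Lemma 1.** *A gain $K\in\mathcal S$ is critical if and only if*
$$K^\top\nabla J(K)=0,\qquad \nabla J(K)K^\top=0. \tag{2}$$
*At every equilibrium that represents a saddle gain, the Hessian of $\mathcal L$ has a negative eigenvalue.*

In particular, the critical gains do not depend on the width $\kappa$. An equilibrium that represents a saddle gain has zero gradient and a positive optimality gap. Any set on which $\mathcal L$ satisfies a *g*PŁI must therefore exclude a neighborhood of it.

Condition (2) says that $K$ is a critical point of $J$ among the matrices of its own rank. We use the corresponding notion of nondegeneracy.

**Definition 2 (Regular cost).** A cost is *regular* if every critical gain $K$, of rank $r$, satisfies:

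1. $\operatorname{rank}\nabla J(K)=m-r$, the largest value that (2) allows; and
2. the Hessian at $K$ of the restriction of $J$ to the rank-$r$ matrices is nonsingular.

For a regular cost, the saddle gains are exactly the critical gains of rank less than $m$.

Write $\mathrm{Gr}_r(W)$ for the Grassmannian of $r$-dimensional subspaces of $W$. Let $\mathcal V_r\subseteq\mathrm{Gr}_r(\mathbb R^m)$ be the open set of subspaces $V$ such that the plant is stabilizable with inputs in $V$. Given LQR weights and $V\in\mathcal V_r$, let $K_V$ be the optimal gain with range in $V$, and put $f(V):=J(K_V)$. This is the actuator design objective of [10].

**Lemma 2.** *For an LQR cost, $V\mapsto K_V$ is a bijection from the critical points of $f$ on $\mathcal V_r$ to the critical gains of rank $r$. The cost is regular if and only if $f$ is a Morse function on every $\mathcal V_r$. For any $(A,B,Q,\Sigma)$, this holds for almost every $R\succ0$.*

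### B. Motivating example

Let $A=\operatorname{diag}(1,4)$ and $B=R=\Sigma=\mathbf I$, where $\mathbf I$ is the identity. In this example only, take $Q=0$ to obtain closed forms. The optimal gain is $\operatorname{diag}(2,8)$, with cost $10$. In linear regression, the saddles would be the truncations of this matrix. Here no truncation is stabilizing, which suggests that instability has removed all the saddles.

However, a single input direction $V=\operatorname{span}(\cos\phi,\sin\phi)$ stabilizes the plant whenever it reaches both modes. Solving its Riccati equation gives
$$f(V)=\frac{25}{9}\left(\frac{2}{\cos^2\phi}+\frac{8}{\sin^2\phi}\right).$$
The two directions that miss a mode cut the projective line into two arcs, and $f$ has a minimum on each. The corresponding saddle gains are
$$\frac{10}{3}\begin{bmatrix}-1&\pm2\sqrt2\\ \mp\sqrt2&4\end{bmatrix},$$
both with cost $50$. Other weights would move these saddles, but could not remove them, because the arcs depend only on the plant.

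## III. The Overparameterized LQR Problem for Unstable Plants

This section turns the observation above into an exact count. We call an eigenvalue *unstable* if its real part is nonnegative.

**Problem 1.** Assume that every unstable eigenvalue of $A$ has geometric multiplicity one. Determine how many critical gains of each rank a regular cost must have.

The relevant information about the plant is the following.

**Definition 3 (Unstable arrangement).** Let $\lambda_1,\dots,\lambda_p$ be the distinct unstable eigenvalues with nonnegative imaginary part, and let $w_i^*A=\lambda_iw_i^*$ with $w_i\ne0$. Put $b_i:=w_i^*B$. The *unstable arrangement* consists of the subspaces
$$H_i:=\{u\in\mathbb R^m\mid b_iu=0\},\qquad i=1,\dots,p .$$
For $I\subseteq\{1,\dots,p\}$, let $H_I:=\bigcap_{i\in I}H_i$, with $H_\emptyset=\mathbb R^m$, and let $d(I):=\dim H_I$. The *characteristic polynomial* of the arrangement is
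$$\chi(t):=\sum_I(-1)^{|I|}\,t^{d(I)} .$$

Each $H_i$ has codimension one or two, and is a hyperplane when $\lambda_i$ is real. By the Hautus test,
$$\mathcal V_r=\{V\in\mathrm{Gr}_r(\mathbb R^m)\mid V\not\subseteq H_i\text{ for all }i\}. \tag{3}$$

For $1\le d\le m$, the sets $I$ with $d(I)\ge d$ form a simplicial complex $\Gamma_d$. Let $\beta_d$ be the total dimension of its reduced homology over $\mathbb F_2$. The empty set counts as a face, so $\beta_d=1$ when $\Gamma_d=\{\emptyset\}$. Define
$$N_r:=\sum_{d=r}^m\binom{d-1}{r-1}\beta_d,\qquad N:=\sum_{r=1}^mN_r=\sum_{d=1}^m2^{d-1}\beta_d. \tag{4}$$
Since $\Gamma_m=\{\emptyset\}$, we always have $N_m=1$.

**Proposition 1.** *For $1\le r\le m$, the Betti numbers of $\mathcal V_r$ over $\mathbb F_2$ add up to $N_r$.*

This is a formula of Goresky–MacPherson type [13]. We include a proof by comparison of diagrams, a method taken from [14], and claim no novelty for that step. Its consequence for policy optimization is our first result.

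**Theorem 1.** *In Problem 1, every regular cost has at least $N_r$ critical gains of rank $r$, for each $r=1,\dots,m$. In particular, it has at least $N-1$ saddle gains.*

For a stable plant, (4) reduces to $N_r=\binom mr$, the count in [8]–[10]. For an unstable plant, it is not evident that the bound can be attained. One cost must have the fewest possible critical points on all the manifolds $\mathcal V_r$ at once, and these are generally noncompact. We prove that this is possible under either of two conditions:

- **(H)** Every $H_i$ is a hyperplane.
- **(G)** The $H_i$ are in general position: $d(I)=\max\{0,\,m-\sum_{i\in I}\operatorname{codim}H_i\}$ for all $I$.

Condition (H) holds whenever the unstable eigenvalues are real. Condition (G) holds for almost every $B$, whatever the matrix $A$ in Problem 1.

**Theorem 2.** *Let $H_1,\dots,H_p\subset\mathbb R^m$, $p\ge1$, be subspaces of codimension one or two that satisfy (H) or (G). Number them so that $H_1$ has the largest dimension. Then:*

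1. *There is an LQR problem with this unstable arrangement whose cost is regular and has exactly $N_r$ critical gains of rank $r$, for every $r=1,\dots,m$. It has exactly $N-1$ saddle gains.*
2. *Let $(A,B)$ be any plant with this arrangement. Suppose that its unstable eigenvalues are simple and off the imaginary axis, and that its stable subspace has dimension at least $m$. Then some regular cost for this same plant attains all the bounds $N_r$.*
3. *Under (H), for $z\ge0$,*
$$\sum_{r=1}^mN_rz^r=\frac{z\,|\chi(-1-z)|}{2+z},\qquad\text{and so}\qquad N=\frac{|\chi(-2)|}{3}. \tag{5}$$
*Under (G),*
$$N_r=\sum_{I\subseteq\{2,\dots,p\}}\left[\binom{d(I)}{r}-\binom{d(I\cup\{1\})}{r}\right]. \tag{6}$$

For the unstable scalar plant, $\chi(t)=t-1$ and $N=1$, so no saddle is forced, as in [1]. In rank one, (5) gives $N_1=|\chi(-1)|/2$. By [15], this is the number of opposite pairs of chambers of the arrangement, which were the arcs of Section II-B. The next corollary shows how fast the total can grow.

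**Corollary 1.** *Suppose that there are $p\ge1$ unstable eigenvalues, all real and simple.*

1. *If $B$ is square, then $N=2^{m-p}\,3^{p-1}$.*
2. *If the $H_i$ are in general position, then $N=\sum_{k=0}^{m-1}\binom{p-1}{k}2^{m-1-k}$.*
3. *Take a connected graph on the vertices $0,\dots,m$, with chromatic polynomial $\operatorname{chr}$. Give each edge $e=\{i,j\}$, $i>j$, a state*
$$\dot x_e=a_ex_e+u_i-u_j,\qquad u_0:=0,$$
*with distinct $a_e\ge0$. Then $N=|\operatorname{chr}(-2)|/6$. For the complete graph, $N=(m+2)!/6$.*

The first item explains the scalar case. A stable plant has at least $2^m$ critical gains, including $K=0$. For a fully actuated plant, the first real unstable mode halves this bound, and each further one multiplies it by $3/2$. A scalar plant can show only the first effect.

In [1], the saddle lies on the invariant set of zero imbalance. It is then natural to ask how many of the forced saddles a nonzero imbalance excludes.

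**Corollary 2.** *Let $J$ be regular. Let the symmetric matrix $\mathcal C\in\mathbb R^{\kappa\times\kappa}$ have $\pi_+$ positive and $\pi_-$ negative eigenvalues, and put*
$$r_{\mathcal C}:=\max\{\pi_-,\ \pi_+-n+m\}.$$
*A saddle gain of rank $r$ is represented by an equilibrium with imbalance $\mathcal C$ if and only if $r\ge r_{\mathcal C}$. Hence, in Problem 1, the equilibria with imbalance $\mathcal C$ represent at least*
$$\sum_{r=\max\{1,r_{\mathcal C}\}}^{m-1}N_r$$
*distinct saddle gains.*

Only the inertia of $\mathcal C$ matters here. Multiplying the imbalance by a large constant excludes no additional saddle gain.

**Remark 1 (Repeated eigenvalues).** The assumption in Problem 1 matters in both directions. If $A=B=\mathbf I$, every stabilizing gain has full rank, and there is no saddle gain. Repeated eigenvalues can also force far more saddles than the $O(n^{m-1})$ of Corollary 1(2).

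To see this, fix $r=\lfloor m/2\rfloor\ge1$ and $\ell\ge2$. For each $j\le m-r$, $k\le r$ and $t\in\{1,\dots,\ell\}$, include an $r$-dimensional block $\dot x=ax+Eu$ with its own scalar $a>0$. Take as rows of $E$ the coordinate vectors $e_i^\top$ ($i\le r$, $i\ne k$) and $e_{r+j}^\top-te_k^\top$. The graph of $X\in\mathbb R^{(m-r)\times r}$ stabilizes this block exactly when $X_{jk}\ne t$. Each bounded box of the resulting grid is therefore a component of $\mathcal V_r$. The proof of Theorem 1 then gives at least $(\ell-1)^{r(m-r)}$ saddle gains, with $n=\ell r^2(m-r)$. For fixed $m$, this is of order $n^{\lfloor m^2/4\rfloor}$.

## IV. Numerical Examples

The numbers in this section are evaluations of the formulas above, and involve no simulation. We first consider the two plants used in [1], both built from one symmetric $5\times5$ matrix $A$ with positive entries.

The plant $\mathcal G_1$ is stable and has three inputs, so every regular cost has at least $7$ saddle gains.

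The plant $\mathcal G_2$ has drift $A$ and $B=\mathbf I$. Symmetric elimination, starting from the last row, gives the rounded pivots
$$A:\ (0.49,\,-0.56,\,-0.47,\,0.29,\,0.28),$$
$$A-0.15\,\mathbf I:\ (0.34,\,-1.11,\,-0.71,\,-0.05,\,0.26).$$
Thus $A$ has three positive eigenvalues, exactly two of which exceed $0.15$. The largest is simple by Perron's theorem, so the three are distinct. Then $\chi(t)=t^2(t-1)^3$, and (5) gives
$$(N_1,\dots,N_5)=(4,\,12,\,13,\,6,\,1).$$
Every regular cost for $\mathcal G_2$ has at least $35$ saddle gains. By Lemma 2, this includes the LQR cost for almost every $R$.

The table shows the bound for five inputs and $p$ real unstable modes in general position.

| Unstable modes $p$ | 0 | 1 | 2 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| Forced saddle gains | 31 | 15 | 23 | 35 | 80 | 525 | 6665 |

From the third unstable mode on, the bound exceeds that of a stable plant.

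## V. Conclusion and Future Work

We showed that the unstable modes of a plant force saddles on overparameterized policy optimization, for every regular cost and every width $\kappa\ge m$. For real simple modes, the sharp bound is $|\chi(-2)|/3-1$, and a second formula covers generic complex modes. The disappearance of the saddle for an unstable scalar plant is the effect of the first unstable mode alone.

Several questions remain open. We have not proved sharpness for arrangements that contain subspaces of codimension two and are not in general position. We have no general formula for eigenvalues of higher geometric multiplicity. The cost in Theorem 2(2) need not be an LQR cost, and the least count obtainable on a fixed plant by tuning only $Q$, $R$ and $\Sigma$ may be larger. Finally, our results count the saddles but do not estimate how long a typical solution stays near them.

## Appendix: Proofs

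Throughout, $G:=\nabla J(K)$. We use the manifolds
$$\mathcal E_r:=\{(V,K)\in\mathrm{Gr}_r(\mathbb R^m)\times\mathcal S\mid \operatorname{im}K\subseteq V\},$$
each of which is open in a vector bundle over the Grassmannian, and the functions $J_r(V,K):=J(K)$.

The tangent space of $\mathcal E_r$ is spanned by two kinds of directions: changes of $K$ with range in $V$, and velocities of the curves $(e^{tX}V,e^{tX}K)$ with $X\in\mathbb R^{m\times m}$. Hence $(V,K)$ is critical for $J_r$ if and only if
$$V\subseteq\ker G^\top,\qquad GK^\top=0. \tag{7}$$
Near a point where $\operatorname{im}K=V$, the map $(V,K)\mapsto K$ identifies $\mathcal E_r$ with the manifold of rank-$r$ matrices.

### Proof of Lemma 1

An equilibrium satisfies $K_2^\top G=0$ and $GK_1^\top=0$, which imply (2). Conversely, a singular value decomposition gives a factorization with $\operatorname{im}K_2=\operatorname{im}K$ and $\operatorname{im}K_1^\top=\operatorname{im}K^\top$. Under (2), it is an equilibrium.

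If $G\neq0$ at an equilibrium, then $\operatorname{rank}K_2<m\le\kappa$. Choose a unit vector $e\in\ker K_2$ and vectors $u,v$ with $u^\top Gv>0$. Along $(K_1+t\,ev^\top,\ K_2-t\epsilon\,ue^\top)$, the second derivative of $\mathcal L$ at $t=0$ is $-2\epsilon\,u^\top Gv+O(\epsilon^2)$. This is negative for small $\epsilon>0$. ∎

### Proof of Lemma 2

Let the columns of $U$ be a basis of $V$. For $K\in\mathcal S$ with range in $V$, the condition $U^\top G=0$ is equivalent to
$$K=U(U^\top RU)^{-1}U^\top B^\top P_K .$$
This says that $P_K$ is the stabilizing Riccati solution for $(A,BU,Q,U^\top RU)$, that is, $K=K_V$. So $K_V$ is the only critical point of $J_r$ along the fiber over $V$. The fiber Hessian there is $D\mapsto2\operatorname{tr}(D^\top RDY_K)$, which is positive definite. It follows that $K_V$ is smooth in $(V,R)$, and that the critical points of $J_r$ are the pairs $(V,K_V)$ with $df(V)=0$. By a Schur complement, such a pair is nondegenerate exactly when $V$ is nondegenerate for $f$.

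The matrix $B^\top P_K$ has rank $m$, so $\operatorname{im}K_V=V$. Also,
$$\nabla J(K_V)=2\big(RU(U^\top RU)^{-1}U^\top-\mathbf I\big)B^\top P_{K_V}Y_{K_V}$$
has rank $m-r$, because the first matrix in the parentheses is a projection of rank $r$. Comparing (2) with (7) proves the first two claims.

By stationarity along the fiber, the derivative of $f(V)$ in a direction $\dot R$ is $\operatorname{tr}(\dot R\,\Xi(V))$, where $\Xi(V):=K_VY_{K_V}K_V^\top$. This matrix has range $V$. Taking the range is a smooth left inverse of $\Xi$, so $\Xi$ is an immersion. Therefore the derivative of $df(V)$ with respect to $R$ is onto the cotangent space at $V$. The parametric transversality theorem shows that $f$ is Morse for almost every $R$. ∎

### Proof of Proposition 1

All coefficients are in $\mathbb F_2$. Put $X_I:=\mathrm{Gr}_r(H_I)$ and $X:=X_\emptyset$, and triangulate $X$ so that all $X_I$ are subcomplexes. By (3) and Lefschetz duality, it suffices to compute the total dimension of $H_*(X,\bigcup_iX_{\{i\}})$.

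This is the homology of the Mayer–Vietoris double complex $\bigoplus_IC_*(X_I)$, where $I=\emptyset$ is included. Its vertical differential is the simplicial boundary. Its horizontal differential is the sum of the inclusions $X_I\to X_{I\setminus\{i\}}$.

The ring $H^*(\mathrm{Gr}_r(\mathbb R^d))$ has dimension $\binom dr$ and is generated by the Stiefel–Whitney classes of the tautological bundle [16]. Hence the restriction $H^*(X)\to H^*(\mathrm{Gr}_r(W))$ is onto, and its kernel $\mathcal I_d$ depends only on $d=\dim W$. We have
$$H^*(X)=\mathcal I_{r-1}\supseteq\mathcal I_r\supseteq\dots\supseteq\mathcal I_m=0.$$
For $r\le d\le m$, choose homogeneous classes $\varphi_{d,j}\in\mathcal I_{d-1}$ that form a basis modulo $\mathcal I_d$. There are $\binom dr-\binom{d-1}r=\binom{d-1}{r-1}$ of them. Those with $d\le d(I)$ restrict to a basis of $H^*(X_I)$.

Let $Z_d$ be the union of the $X_I$ with $d(I)<d$. A generic linear map $\mathbb R^m\to\mathbb R^{d-1}$ is injective on each of the corresponding $H_I$. It induces a map $Z_d\to\mathrm{Gr}_r(\mathbb R^{d-1})$ that pulls the tautological bundle back to the tautological bundle. Thus $\varphi_{d,j}$ restricts to zero on $Z_d$. We may therefore represent it by a cocycle that vanishes on every simplex of $Z_d$.

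Now take one copy of the augmented chain complex of $\Gamma_d$ for each pair $(d,j)$, with zero vertical differential. Send a chain $c\in C_*(X_I)$ to
$$\big(\varphi_{d,j}(c)\cdot I\big)_{d\le d(I),\ j}.$$
This map commutes with the vertical differentials because the $\varphi_{d,j}$ are cocycles. It commutes with the horizontal ones because $\varphi_{d,j}(c)=0$ for $d>d(I)$. For each $I$ it is an isomorphism on vertical homology, so it is an isomorphism on total homology. The homology of the target has dimension $\sum_d\binom{d-1}{r-1}\beta_d=N_r$. ∎

### Proof of Theorem 1

Let $(V,K)$ be a critical point of $J_r$. By (7), $K$ is a critical gain and $\operatorname{im}K\subseteq V\subseteq\ker G^\top$. By the first condition of Definition 2, the two outer spaces have the same dimension, so $V=\operatorname{im}K$. By the second, the critical point is nondegenerate. Thus $J_r$ is a Morse function whose critical points correspond to the critical gains of rank $r$.

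The sublevel sets of $J_r$ are compact. Hence $\mathcal E_r$ has the homotopy type of a CW complex with one cell for each critical point [17, Theorem 3.5]. The number of critical points is therefore at least $\dim H_*(\mathcal E_r;\mathbb F_2)$.

For any choice of LQR weights, $V\mapsto(V,K_V)$ is a continuous section of the projection $\mathcal E_r\to\mathcal V_r$. So $H_*(\mathcal V_r;\mathbb F_2)$ injects into $H_*(\mathcal E_r;\mathbb F_2)$, and Proposition 1 completes the proof. ∎

### Proof of Theorem 2

We first build a model function with few critical points, adding one subspace at a time. We then approximate it by an LQR cost, compare its count with (4), and transfer the result to a prescribed plant.

Fix rows $b_i\in\mathbb C^{1\times m}$ whose real kernels are the $H_i$. For a subspace $V$ with orthogonal projector $\Pi$, define
$$\rho_i:=\|b_i\Pi\|^2,\qquad \nu_i:=b_i\Pi/\sqrt{\rho_i}.$$
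For $r\ge1$, $1\le k\le p$, and $W$ one of the subspaces $H_I$, let
$$\mathcal V_r^k(W):=\{V\in\mathrm{Gr}_r(W)\mid V\not\subseteq H_i\text{ for }i\le k\}.$$
On this set, $\zeta:=(\Pi,\nu_1,\dots,\nu_k)$ takes values in a compact manifold $\Omega$, the product of $\mathrm{Gr}_r(\mathbb R^m)$ and $k$ unit spheres of $\mathbb C^m$. We consider functions of the form
$$F=h_0(\zeta)+\sum_{i=1}^k\frac{c_i\,h_i(\zeta)}{\rho_i}, \tag{8}$$
where $0<c_i\le1$, the $h_i$ are smooth on $\Omega$, and $h_i\ge\frac12$ for $i\ge1$.

**Step 1: Critical points do not escape.** Take a sequence of functions (8) with the $h_i$ bounded in $C^1(\Omega)$. Suppose that critical points of these functions converge to $V_0\in\mathrm{Gr}_r(W)$. We claim that $V_0\not\subseteq H_i$ for every $i$ whose coefficient $c_i$ stays bounded away from zero.

Let $I:=\{i\le k\mid V_0\subseteq H_i\}$. Let $E$ be the orthogonal projector onto the orthogonal complement of $W\cap H_I$ in $W$. The flow $V\mapsto e^{tE}V$ on $\mathrm{Gr}_r(W)$ has a generator $\xi$ that vanishes at $V_0$ and satisfies
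$$\xi\Pi=(\mathbf I-\Pi)E\Pi+\Pi E(\mathbf I-\Pi).$$
For $i\in I$ we have $b_iE\Pi=b_i\Pi$, and therefore
$$\xi(b_i\Pi)=b_i\Pi\,\big(\mathbf I+\Pi E(\mathbf I-2\Pi)\big).$$
As $V\to V_0$ we have $\Pi E\to0$. Hence $\xi\rho_i=(2+o(1))\rho_i$ and $\xi\nu_i\to0$ for $i\in I$. For $i\notin I$, the functions $1/\rho_i$ and $\nu_i$ are smooth near $V_0$, so their derivatives along $\xi$ tend to zero. Altogether,
$$\xi F=o(1)-\sum_{i\in I}\frac{c_i\,(2h_i+o(1))}{\rho_i}.$$
Every term of the sum is eventually positive. If some $c_i$ with $i\in I$ stays away from zero, then $\xi F\to-\infty$, which contradicts criticality. This proves the claim.

The claim and the implicit function theorem give the following *stability property*. Suppose that a function (8) with $h_1=\dots=h_k=1$ is Morse. Then it has finitely many critical points. Moreover, with the $c_i$ fixed, any sufficiently $C^2$-small change of $h_0,\dots,h_k$ gives a Morse function with the same number of critical points.

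**Step 2: The model function.** Define
$$n_r^1(W):=\binom{\dim W}{r}-\binom{\dim(W\cap H_1)}{r}.$$
For $k\ge2$, put $n_r^k(W):=0$ if $W\subseteq H_k$, and otherwise
$$n_r^k(W):=n_r^{k-1}(W)+n_r^{k-1}(W\cap H_k). \tag{9}$$
We prove by induction on $k$ that there are a symmetric matrix $M$ and constants $c_1,\dots,c_k\in(0,1]$ such that
$$F_k:=\operatorname{tr}(M\Pi)+\sum_{i\le k}c_i/\rho_i$$
is Morse on $\mathcal V_r^k(W)$, with exactly $n_r^k(W)$ critical points, for all the finitely many pairs $(r,W)$ at once.

We use a standard fact. For a symmetric operator $T$ on $W$ with eigenspaces $E_j$, the function $\operatorname{tr}(T\Pi)$ is Morse–Bott on $\mathrm{Gr}_r(W)$. Its critical manifolds are the products $\prod_j\mathrm{Gr}_{r_j}(E_j)$ with $\sum_j r_j=r$.

*Case $k=1$.* The function $\rho_1$ has this form, with $T\succeq0$ and $\ker T=W\cap H_1$. So $1/\rho_1$ is Morse–Bott on $\mathcal V^1_r(W)$, and its critical manifolds are all the products except $\mathrm{Gr}_r(W\cap H_1)$.

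Choose a symmetric $M_0$ whose compression to every eigenspace that occurs has simple spectrum. On each product, $\operatorname{tr}(M_0\Pi)$ is then Morse, with $\prod_j\binom{\dim E_j}{r_j}$ critical points. Take $c_1=1$ and $M=\eta M_0$ with $\eta>0$ small. By the implicit function theorem in Morse–Bott coordinates, each of these points gives one nondegenerate critical point of $F_1$, and there are no others near the critical manifolds. Step 1 and compactness exclude critical points elsewhere. By Vandermonde's identity, the total is $n_r^1(W)$.

*Case $k\ge2$.* If $W\subseteq H_k$, the domain is empty. Otherwise
$$S:=\mathcal V_r^{k-1}(W\cap H_k)$$
is either empty or a closed submanifold of $\mathcal V_r^{k-1}(W)$ of positive codimension.

Since $V\mapsto\Pi$ is an embedding, varying $M$ changes $dF_{k-1}(V)$ by an arbitrary covector. By transversality, for almost every $M$ no critical point of $F_{k-1}$ on $\mathcal V_r^{k-1}(W)$ lies in $S$. We perturb $M$ to arrange this. By the stability property, the counts already obtained do not change.

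Now let $c_k=\epsilon\to0$. By Step 1, every limit $V_0$ of critical points of $F_k$ lies in $\mathcal V_r^{k-1}(W)$. There are two possibilities.

- If $V_0\notin S$, then $V_0$ is a critical point of $F_{k-1}$. Near each of these there is exactly one critical point of $F_k$, and it is nondegenerate.

- If $V_0\in S$, the Morse–Bott lemma gives coordinates $(x,y)$ in which $\rho_k=\|y\|^2$. With $g:=\partial_yF_{k-1}$, the critical points of $F_k$ solve
$$\partial_xF_{k-1}=0,\qquad g=2\epsilon\,y/\|y\|^4 .$$
The first equation shows that $V_0$ is a critical point of $F_{k-1}|_S$. At each such point $g\neq0$, by the choice of $M$. Nearby, the system is therefore equivalent to
$$\partial_xF_{k-1}=0,\qquad y=\delta\,g/\|g\|^{4/3},\qquad \delta:=(2\epsilon)^{1/3}.$$
At $\delta=0$ its Jacobian is block triangular, with invertible diagonal blocks $\partial_x^2F_{k-1}$ and $\mathbf I$. So it has exactly one nearby solution for small $\delta>0$, and $y\ne0$ there.

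In the second case, the term $\epsilon/\rho_k$ adds to the $yy$ block of the Hessian the matrix
$$\frac{\|g\|}{\|y\|}\Big(\frac{4yy^\top}{\|y\|^2}-\mathbf I\Big),$$
whose inverse tends to zero. The Schur complement of that block tends to $\partial_x^2F_{k-1}$, so the new critical point is nondegenerate. The two cases give the two terms of (9), which completes the induction.

**Step 3: Realization by an LQR problem.** Subtracting a multiple of $\mathbf I$ from $M$ changes $F_p$ by a constant on each Grassmannian. For any $n_s\ge m$, we may thus assume that $M=-B_s^\top B_s$, where $B_s\in\mathbb R^{n_s\times m}$ has rank $m$. Consider the plant
$$\dot z_i=\lambda_iz_i+b_iu\quad(i=1,\dots,p),\qquad \dot y=-\omega y+B_su,$$
with $\omega>0$. We allow $\lambda_i$ to be real only if $b_i$ is real. For each nonreal $\lambda_i$ we include the conjugate coordinate as well, so that the plant is real after a unitary change of coordinates.

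Let the real parts of the $\lambda_i$ be distinct integer powers of a large number $\tau$, in any order. For nonreal modes, put $\operatorname{Im}\lambda_i=\tau\operatorname{Re}\lambda_i$. Below, $k$ and $l$ index all the $z$ coordinates, including conjugates, and $\Lambda:=\operatorname{diag}(\lambda_k)$. Take $R=\mathbf I$, $Q=q\mathbf I$, and $\Sigma=\operatorname{diag}\big((\sigma_k)_k,\ \sigma_0\mathbf I\big)$, with equal values on conjugate coordinates.

Let $D:=\operatorname{diag}\big((\sqrt{\rho_k})_k,\ \mathbf I\big)$ and $\hat P:=DP_{K_V}D$. Since $D$ commutes with $A$, the matrix $\hat P$ is the stabilizing solution of
$$A^*\hat P+\hat PA-\hat P\hat B\hat B^*\hat P+qD^2=0,\qquad \hat B:=\begin{bmatrix}\hat B_z\\ B_s\Pi\end{bmatrix}, \tag{10}$$
where $\hat B_z$ has the rows $\nu_k$. Moreover,
$$f(V)=\sum_k\frac{\sigma_k\hat P_{kk}}{\rho_k}+\sigma_0\operatorname{tr}\hat P_{yy}. \tag{11}$$

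Equation (10) makes sense for every $\zeta\in\Omega$ and $q\ge0$. The pair $(A,\hat B)$ is stabilizable, because the $\lambda_k$ are distinct and the $\nu_k$ are nonzero. When the pair is stabilizable, the state weight is positive semidefinite and $A$ has no imaginary eigenvalue, the stabilizing solution exists, is unique, and is monotone in the state weight [18]. By the implicit function theorem, $\hat P$ is smooth in $(\zeta,q)$, including at $q=0$. There,
$$\hat P=\operatorname{diag}(Z^{-1},0),\qquad Z_{kl}=\frac{\nu_k\nu_l^*}{\lambda_k+\bar\lambda_l}.$$

*The unstable terms.* For $k\ne l$,
$$\frac{2\sqrt{\operatorname{Re}\lambda_k\operatorname{Re}\lambda_l}}{|\lambda_k+\bar\lambda_l|}\to0\qquad\text{as }\tau\to\infty.$$
Hence $(Z^{-1})_{kk}/(2\operatorname{Re}\lambda_k)\to1$ in $C^2(\Omega)$. Choose the $\sigma_k$ so that the numbers $2\sigma_k\operatorname{Re}\lambda_k$, summed over the one or two coordinates of mode $i$, give $c_i$.

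*The stable term.* Write $\hat B^*\hat P=[K_z\ \ K_y]$. The blocks of (10) and the definition of $K_y$ give
$$2\omega\hat P_{yy}=q\mathbf I-K_y^*K_y,\qquad(\Lambda^*-\omega\mathbf I)\hat P_{zy}=K_z^*K_y,$$
$$K_y=\hat B_z^*\hat P_{zy}+\Pi B_s^\top\hat P_{yy}.$$
Since $K_y=0$ at $q=0$, the matrix $\Theta:=2\omega K_y/q$ extends smoothly to $q=0$. For large $\omega$, the three equations yield
$$\Theta|_{q=0}=\big(\mathbf I+\hat B_z^*(\omega\mathbf I-\Lambda^*)^{-1}Z^{-1}\hat B_z\big)^{-1}\Pi B_s^\top .$$
This tends to $\Pi B_s^\top$ in $C^2(\Omega)$ as $\omega\to\infty$. With $\sigma_0:=(2\omega)^3/q^2$, we have
$$\sigma_0\operatorname{tr}\hat P_{yy}=\text{const}-\|\Theta\|_F^2,\qquad\text{while}\qquad-\|\Pi B_s^\top\|_F^2=\operatorname{tr}(M\Pi).$$

Choose $\tau$ large, then $\omega$ large, and then $q>0$ small. Up to a constant, (11) then has the form (8), with $h_0,\dots,h_p$ arbitrarily $C^2$-close to those of $F_p$. By the stability property and Lemma 2, this LQR cost is regular and has exactly
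$$n_r:=n_r^p(\mathbb R^m)$$
critical gains of rank $r\geq1$. It has none of rank zero, because $A$ is not Hurwitz.

**Step 4: The count.** Let $\mathcal N$ be the family of sets $I\subseteq\{2,\dots,p\}$ such that $H_{I\cap\{k+1,\dots,p\}}\not\subseteq H_k$ for every $k\ge2$. Let $\alpha_d$ be the number of $I\in\mathcal N$ with $d(I\cup\{1\})<d\le d(I)$. Expanding (9) gives
$$n_r=\sum_{I\in\mathcal N}\left[\binom{d(I)}r-\binom{d(I\cup\{1\})}r\right]=\sum_{d=r}^m\binom{d-1}{r-1}\alpha_d .$$
Theorem 1, applied to the plant of Step 3, gives $n_r\ge N_r$. It is therefore enough to prove $\alpha_d\le\beta_d$ for all $d$. The case $r=1$ then forces $\alpha_d=\beta_d$, and so $n_r=N_r$.

*Under (H).* The polynomials
$$\chi_W^k(t):=\sum_{I\subseteq\{1,\dots,k\}}(-1)^{|I|}t^{\dim(W\cap H_I)}$$
satisfy $\chi^k_W=\chi^{k-1}_W-\chi^{k-1}_{W\cap H_k}$, and vanish when $W\subseteq H_k$. The same expansion as above gives
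$$\chi(t)=\sum_{I\in\mathcal N}(-1)^{|I|}\big(t^{d(I)}-t^{d(I\cup\{1\})}\big).$$
For hyperplanes, every $I\in\mathcal N$ has $d(I)=m-|I|$ and $d(I\cup\{1\})\ge d(I)-1$. Hence
$$\frac{\chi(t)}{t-1}=\sum_{d=1}^m(-1)^{m-d}\alpha_d\,t^{d-1}. \tag{12}$$
On the other hand, $\chi(1)=0$, so $\chi(t)=\sum_I(-1)^{|I|}(t^{d(I)}-1)$. The coefficient of $t^{d-1}$ in (12) is therefore $\sum_{I\in\Gamma_d}(-1)^{|I|}$. Up to sign, this is the reduced Euler characteristic of $\Gamma_d$, so $\alpha_d\le\beta_d$. Finally, (4) gives $\sum_rN_rz^r=z\sum_d\beta_d(1+z)^{d-1}$, and (12) at $t=-1-z$ proves (5).

*Under (G).* Consider the faces $I\in\Gamma_d$ with $I\cup\{1\}\notin\Gamma_d$. They are maximal, because $H_1$ has the least codimension. The remaining faces form a cone with apex $1$, or there are none, so their augmented chain complex is acyclic. The quotient by this subcomplex has zero differential. Thus $\beta_d$ is the number of all $I\subseteq\{2,\dots,p\}$ with $d(I\cup\{1\})<d\le d(I)$. This gives $\alpha_d\le\beta_d$, and also (6).

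Claims 1 and 3 are proved.

**Step 5: Transfer to a prescribed plant.** By (7), a cost is regular exactly when every $J_r$ is Morse and all its critical points satisfy $\operatorname{im}K=V$. (If the first condition of Definition 2 fails at $K$, then $V=\ker G^\top$ gives a critical point with $\operatorname{im}K\neq V$.) A diffeomorphism between two stabilizing sets that preserves $\operatorname{im}K$ lifts to each $\mathcal E_r$. Pulling a cost back by it therefore preserves regularity and all the counts. We construct such a diffeomorphism from the given plant to a plant of Step 3.

A change of state coordinates preserves ranges, so we may put the given plant in modal form, with a diagonal unstable block and a separate stable block. Apply Step 3 with its rows $b_i$ and its stable dimension $n_s$. Keep the real modes real and in the same order, and keep the nonreal modes nonreal. Join the two plants by a smooth path $(A_t,B_t)$, $t\in[0,1]$, along which:

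- the rows $b_i$ are fixed;
- the unstable eigenvalues remain distinct and in the open right half-plane; and
- the stable block and its input matrix move linearly to $-\omega\mathbf I$ and $B_s$.

The stable block stays Hurwitz along this path. Let $J^t$ be the LQR cost of $(A_t,B_t)$ with identity weights, and let $f^t$ be its function on subspaces.

Formulas (10) and (11) still hold, with $\hat P$ smooth on the compact set $\Omega\times[0,1]$. Monotonicity gives $\hat P_{kk}\ge(Z^{-1})_{kk}>0$. Since the $\rho_k$ are bounded above, there is a constant $C$ such that $|\partial_tf^t(V)|\le Cf^t(V)$ for all $V$ and $t$.

We claim that at each $(K,t)$ with $A_t-B_tK$ Hurwitz, some $X\in\mathbb R^{n\times n}$ satisfies
$$\big|\partial_tJ^t(K)+\langle\nabla J^t(K),KX\rangle\big|<(C+1)J^t(K). \tag{13}$$
If $K^\top\nabla J^t(K)\ne0$, choose $X$ so that the left side vanishes. Otherwise $K=K_V$ with $V=\operatorname{im}K$, by the first paragraph of the proof of Lemma 2, which does not use the rank of $B$. Then $\partial_tJ^t(K)=\partial_tf^t(V)$, and $X=0$ works. Condition (13) is open in $(K,t)$ and convex in $X$, so a partition of unity gives a smooth choice $X(K,t)$.

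The sets $\{(K,t)\mid J^t(K)\le c\}$ are compact. Indeed, on such a set $\|P_K\|\le c$, and the Lyapunov equation gives $\|K\|^2\le2c(\|A_t\|+\|B_t\|\|K\|)$. At a limit point, the Lyapunov equation holds with a positive semidefinite solution and a positive definite constant term, so the limit is stabilizing.

By (13) and Grönwall's inequality, solutions of $\dot K=KX(K,t)$ therefore exist and remain stabilizing on all of $[0,1]$, in both time directions. The time-one map is a diffeomorphism between the two stabilizing sets. Along each solution, $K(t)$ equals $K(0)$ times an invertible matrix, so the map preserves ranges. This proves claim 2. ∎

### Proof of Corollary 1

If $B$ is square, the rows $b_i$ are linearly independent. Then $\chi(t)=t^{m-p}(t-1)^p$, and (5) gives the first claim.

For the second, sum (6) over $r$. Each $I$ with $|I|=k<m$ contributes $2^{m-k}-2^{m-k-1}$, and larger sets contribute nothing.

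For the third, $d(I)$ is one less than the number of components of the spanning subgraph with edge set $I$. The inclusion–exclusion formula for proper colorings gives $\operatorname{chr}(t)=t\chi(t)$, so $N=|\operatorname{chr}(-2)|/6$. For the complete graph, $\operatorname{chr}(t)=t(t-1)\cdots(t-m)$. ∎

### Proof of Corollary 2

At a saddle gain of rank $r$, regularity gives $\dim\ker G^\top=r$ and $\dim\ker G=n-m+r$. Any equilibrium that represents it therefore satisfies
$$\pi_-\le\operatorname{rank}K_2\le r,\qquad\pi_+\le\operatorname{rank}K_1\le n-m+r.$$
This proves necessity.

Conversely, assume $r\ge r_{\mathcal C}$. By a rotation of the hidden layer, we may take $\mathcal C$ diagonal, and we call a neuron positive, negative or zero according to its entry. Write a singular value decomposition $K=\sum_{j\le r}s_ju_jv_j^\top$, and extend the $v_j$ to an orthonormal basis $v_1,\dots,v_{n-m+r}$ of $\ker G$.

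Assign the negative neurons to the indices $1,\dots,\pi_-$. Assign the positive neurons, one per index, to $\pi_-+1,\dots,n-m+r$, and then, if any remain, to $1,2,\dots$ in turn. Give a zero neuron to each index $j\le r$ that is still empty. These assignments are possible because $r\ge r_{\mathcal C}$ and $\kappa\ge r$.

Set
$$K_1=\sum_jx_jv_j^\top,\qquad K_2=\sum_{j\le r}u_jy_j^\top,$$
where $x_j,y_j\in\mathbb R^\kappa$ are supported on the neurons of index $j$ and chosen as follows:

- For $j>r$, let $x_j$ be the square root of the positive entry, or zero if there is none.
- For $j\le r$ with a single entry $c$, solve $x_j^2-y_j^2=c$ and $x_jy_j=s_j$.
- For $j\le r$ with two entries $a^2$ and $-b^2$, take $x_j=(a\cosh t,\ b\sinh t)$ and $y_j=(a\sinh t,\ b\cosh t)$, where $(a^2+b^2)\sinh t\cosh t=s_j$.

Then $K_2K_1=K$, the imbalance is $\mathcal C$, and $K_2^\top G=0$ and $GK_1^\top=0$. The count follows from Theorem 1. ∎
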